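\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17.5cm,25cm},centering]{geometry}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\boojum}{\mathbf{Boojum}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An error floor for conjugate priors of the Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
This note measures how accurately a conjugate prior can recover the precision of a Dirichlet distribution from $N$ observations. With the Boojum prior, the worst-case relative error is at least of order $1/N$, however many categories there are. Replacing its Lebesgue base measure by a suitable product measure lowers this floor to $e^{-cN}$, and no product measure brings it below $e^{-CN}$.
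\end{abstract}

\section{Basic definitions}
A Dirichlet distribution on $K$ categories has a parameter $x\in(0,\infty)^K$, whose sum $s\triangleq\sum_kx_k$, the precision, governs the spread of the observations. Andreoli~\cite{andreoli} studies its conjugate class $\boojum(m,r)$, with density proportional to $\mathcal{B}(x)^{-m}\exp(-\sum_kr_kx_k)$, where $\mathcal{B}(x)\triangleq\prod_k\Gamma(x_k)/\Gamma(s)$. He determines when it is proper, which requires $m>-1$, and computes its normalising constant by convolution over the categories. Both conjugacy and the convolution structure survive when Lebesgue measure is replaced by any product measure. We determine how much accuracy such a replacement can gain.

\begin{definition}
A factorised prior is a measure
\[
\Pi(\mathrm{d}x)\triangleq\mathcal{B}(x)^{-m}\prod_k\nu_k(\mathrm{d}x_k)
\]
where $m>-1$ and the $\nu_k$ are non null $\sigma$-finite measures on $(0,\infty)$. It may be improper, provided that the posterior is almost surely proper.
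\end{definition}
The choice $\nu_k(\mathrm{d}x)=e^{-r_kx}\dd x$ gives $\boojum(m,r)$, and $m=0$ gives all the priors with independent components. No smoothness is assumed, and $m,\nu_{1:K}$ may depend on $K$ and on the sample size.

\begin{definition}
Fix $0<a<b$. Let $y_{1:N}$ be independent observations from $\mathbf{Dirichlet}(x^*)$, of precision $s^*$, and let $s$ be the precision of a draw from the posterior. The error of the prior is
\[
\err\triangleq\sup_{x^*\in[a,b]^K}\left\|\frac{s}{s^*}-1\right\|
\]
where $\|\cdot\|$ is the $L^2$ norm over both the observations and the draw.
\end{definition}
Throughout, $K,N\geq2$, and $c,C$ denote positive constants which may depend on $a,b$ and change from line to line.

When $K$ is large, the components of $x$ are incidental parameters in the sense of~\cite{neyman}, and a fixed smooth prior is expected to produce a bias of order $1/N$ (see~\cite{gioia} for the Dirichlet maximum likelihood estimator). Priors which cancel that term go back to Hartigan~\cite{hartigan}. They are developed for incidental parameters in~\cite{lancaster,arellano,yan} and for posterior means in~\cite{sakai}, and they typically leave a bias of order $N^{-2}$. Higher powers of $1/N$ are pursued by correcting scores in~\cite{dhaene}, and exactly unbiased Bayes estimates are discussed in~\cite{bickel}. We know of no published result giving the order of the smallest bias over all independent priors in a model where it cannot vanish.

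Let $\Psi$ be the digamma function, $X\triangleq\Psi^{-1}:\mathbb{R}\to(0,\infty)$, and $\Phi(u)\triangleq\max_{x>0}(xu-\log\Gamma(x))$, so that $\Phi'=X$. Recall that $1/x<\Psi'(x)<1/x+1/x^2$. Let $h$ be the $N$-fold convolution of $u\mapsto\exp(-e^u)$. It is decreasing, and $\int e^{zu}h(u)\dd u=\Gamma(z)^N$ for $\Re z>0$. The sum $U$ of the logarithms of $N$ independent Gamma variables of shape $x$ and rate $1$ has density
\[
p_x(u)\triangleq\Gamma(x)^{-N}e^{xu}h(u)
\]
with mean $N\Psi(x)$ and variance $N\Psi'(x)$. We write $\E_x$ for the corresponding expectation. By Jensen's inequality, each positive moment of $|U|/N$ and of $e^{U/N}$ is bounded, uniformly in $N$ and locally uniformly in $x$. Writing each $y_n$ as a normalised vector of Gamma variables $G_{nk}$, we get
\[
T_k\triangleq\sum_n\log y_{nk}=U_k-V
\]
where the $U_k\sim p_{x_k^*}$ are independent of each other, and $V\sim p_{s^*}$.

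Let $M\triangleq N+m$, so that $M>N/2\geq1$, and $\lambda_k\triangleq\Gamma^{-M}\nu_k$. The posterior is proportional to $\Gamma(s)^M\prod_ke^{T_kx_k}\lambda_k(\mathrm{d}x_k)$. Define
\[
L_k(u)\triangleq\int e^{ux}\lambda_k(\mathrm{d}x)\hspace{1.5cm}
\ell_k\triangleq\frac{L_k'}{L_k}\hspace{1.5cm}
\Lambda(\tau)\triangleq\sum_k\ell_k(T_k+\tau)
\]
Since $\Gamma(s)^M$ dominates every exponential, properness of the posterior makes each $L_k$ entire. On $\mathbb{R}$, each $\ell_k$ is positive and nondecreasing.

The logarithm of a Gamma variable is infinitely divisible, hence $\Gamma(s)^M=\int e^{s\tau}h_M(\mathrm{d}\tau)$ for a positive measure $h_M$. This allows the usual data augmentation. Given $x$, draw $\tau$ from $\Gamma(s)^{-M}e^{s\tau}h_M(\mathrm{d}\tau)$, which has mean $M\Psi(s)$ and variance $M\Psi'(s)$. The posterior law of $\tau$ is then proportional to
\begin{equation}\label{eq:tau}
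\prod_kL_k(T_k+\tau)\,h_M(\mathrm{d}\tau)
\end{equation}
Given $\tau$ and the data, the $x_k$ are independent, and $s$ has mean $\Lambda(\tau)$ and variance $\Lambda'(\tau)$.

\section{Study of the error}
\begin{theorem}\label{thm:lower}
There are constants $c,C$, depending only on $a,b$, such that for all $K,N\geq2$
\[
\err\geq e^{-CN}\quad\text{for every factorised prior,}\hspace{1.5cm}
\err\geq\frac{c}{N}\quad\text{for every $\boojum$ prior.}
\]
\end{theorem}
Theorem~\ref{thm:upper} shows that the first bound is sharp up to the constant in the exponent. No prior has an error of smaller order than $(KN)^{-1/2}$ (Lemma~\ref{lem:minimax}), so the situation for large $K$ is as follows.
\begin{center}
\begin{tabular}{l|l|l}
prior & error floor as $K\to\infty$ & observations needed for $\err=O((KN)^{-1/2})$\\\hline
best $\boojum$ prior & at least $c/N$ & at least of order $K$\\
best factorised prior & between $e^{-CN}$ and $Ce^{-cN}$ & exactly of order $\log K$
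\end{tabular}
\end{center}
In particular, for fixed $N$, no sequence of factorised priors has an error tending to $0$ as $K\to\infty$.

This is not for lack of information in the data. Indeed, let
\[
Q\triangleq\sum_k(y_{1k}-y_{2k})\log\frac{y_{1k}}{y_{2k}}
=\sum_k\left(\frac{G_{1k}}{\sum_jG_{1j}}-\frac{G_{2k}}{\sum_jG_{2j}}\right)\log\frac{G_{1k}}{G_{2k}}
\]
A Gamma variable of rate $1$ has covariance $1$ with its logarithm (the identity behind the estimators of~\cite{ye}). Hence, by Chebyshev's inequality, $2K/Q$ estimates $s^*$ from two observations with relative error $O_{\Prob}(K^{-1/2})$.

The obstruction lies in the complex zeros of $h$. An accurate posterior forces some $\ell_k$, up to a shift, to be almost equal to $\alpha-\beta h'/h$ with $\beta>0$. Then $L_k$ is almost a multiple of $e^{\alpha u}h^{-\beta}$, which is singular at those zeros, whereas $L_k$ is entire. We first collect the properties of $h$. The second one is the saddlepoint approximation of~\cite{daniels} at complex points.

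\begin{lemma}\label{lem:h}
\begin{itemize}
\item[(i)] $h$ is entire, and for each $R$ there is a constant $C_R$ such that $|h(Nu)|\leq e^{C_RN}$ when $|u|\leq R$.
\item[(ii)] Each compact real interval has a complex neighbourhood on which $X,\Phi$ are holomorphic and, uniformly as $N\to\infty$,
\[
h(Nu)=(1+o(1))\sqrt{\frac{X'(u)}{2\pi N}}\;e^{-N\Phi(u)}
\]
\item[(iii)] There is a radius $R_0$ such that, for every $N\geq2$, the function $h(Nu)$ has a zero in $|u|<R_0$.
\end{itemize}
\end{lemma}
\begin{proof}
For real $u$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
h(Nu)=\frac{1}{2\pi i}\int(\Gamma(z)e^{-zu})^N\dd z
\end{equation}
along any vertical line in $\Re z>0$. By Stirling's formula, the line can be bent into the contour made of the segment $[1-i,1+i]$ and the two horizontal half-lines to its left. There, $|\Gamma(z)|e^{R|z|}$ is bounded and integrable, which proves (i).

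Vertical lines remain valid for $|\Im u|<\pi/2$. Taking the one through $X(u)$, we get
\[
h(Nu)=\frac{e^{-N\Phi(u)}}{2\pi}\int\chi(y)^N\dd y
\hspace{1cm}\text{where}\hspace{1cm}
\chi(y)\triangleq\frac{\Gamma(X(u)+iy)}{\Gamma(X(u))}e^{-iyu}
\]
Near $0$, we have $\log\chi(y)=-y^2/(2X'(u))+O(y^3)$. For real $u$ and $y\neq0$, we have $|\chi(y)|<1$. By continuity for bounded $y$ and Stirling's formula for large $y$, we get $|\chi(y)|\leq\exp(-c\min(y^2,|y|))$ for all $u$ close enough to the interval. Rescaling $y$ by $\sqrt N$ proves (ii).

For fixed $N\geq2$, summing the residues in Equation~(\ref{eq:inversion}) gives $h(u)=\sum_{j<N}u^jA_j(e^u)$. The $A_j$ are entire, and $A_{N-1}(w)$ is a non null multiple of $\sum_n(-1)^{nN}w^n/n!^N$. This series has order $1/N<1$, hence it has a zero, which is not $0$. As the integer $n$ tends to infinity, $h(u+2\pi in)/(2\pi in)^{N-1}$ tends to $A_{N-1}(e^u)$ locally uniformly. By Hurwitz's theorem, $h$ has a zero.

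Hence, if (iii) failed, $h(Nu)$ would be zero-free on discs exhausting $\mathbb{C}$, along a sequence $N\to\infty$. The holomorphic functions $-\frac1N\log h(Nu)$ have real parts locally bounded below by (i), and tend to $\Phi$ on $\mathbb{R}$ by (ii). By the Borel--Carath\'eodory and Vitali theorems, $\Phi$ and $X$ would extend to entire functions. The identity $\Psi\circ X=\mathrm{id}$ would make $X$ injective on $\mathbb{C}$, hence affine. But $X$ is positive and non constant on $\mathbb{R}$.
\end{proof}

\begin{lemma}\label{lem:minimax}
Every prior satisfies $\err\geq c(KN)^{-1/2}$.
\end{lemma}
\begin{proof}
Take all the $x_k^*$ equal to $a$, or all equal to $a+\epsilon$, where $\epsilon\triangleq c(KN)^{-1/2}$. The information divergence between the two laws of $(G_{nk})$ is at most $KN\Psi'(a)\epsilon^2/2$. For small $c$, the two laws of $s$ are therefore within $\frac12$ in total variation. Under one of them, $|s-s^*|\geq K\epsilon/2$ with probability at least $\frac14$.
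\end{proof}

We prove Theorem~\ref{thm:lower} by contradiction. If either bound fails, there is a sequence of triples $(K,N,\Pi)$ such that
\begin{equation}\label{eq:standing}
N\err\to0
\end{equation}
We fix such a sequence until the end of the section, and pass to subsequences freely. Constants may depend on the sequence, and statements are meant for its sufficiently advanced terms. By Lemma~\ref{lem:minimax}, $K\to\infty$, while $N$ may or may not be bounded. Define
\[
t(\mu)\triangleq m\Psi(K\mu)\hspace{2cm}\bar\ell\triangleq\frac1K\sum_k\ell_k\hspace{2cm}u^+\triangleq\max(u,0)
\]

\begin{lemma}\label{lem:tilt}
Let $\mu\in[a,b]$. There are weights $w_k$ with $\sum_kw_k\leq CK$ such that
\begin{equation}\label{eq:growth}
\ell_k(t(\mu)+Nu)\leq w_ke^{3u^+}\qquad\text{for all real }u
\end{equation}
Moreover, for every $x^*\in[a,b]^K$ of precision $s^*=K\mu$,
\begin{equation}\label{eq:mean}
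\Big|\sum_k\E_{x_k^*}[\ell_k(t(\mu)+U)]-K\mu\Big|\leq CK\err
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the posterior, $\delta^2\triangleq\E_P[(s/s^*-1)^2]$ and $W\triangleq V-N\Psi(s^*)$. We have $\|\delta\|\leq\err$ and, by Lemma~\ref{lem:minimax}, $\|W\|/M\leq C(KN)^{-1/2}\leq C\err$. Hence the event $\Omega\triangleq\{\delta\leq\frac14,\;|W|\leq\frac M2\}$ has probability at least $1-C\err^2$.

Fix an outcome in $\Omega$ and $z\geq s^*/2\geq1$. The function $D(s)\triangleq\log\Gamma(s)-\log\Gamma(z)-\Psi(z)(s-z)$ is convex. The bounds on $\Psi'$ give
\[
D(s)\geq s\log\frac sz-s+z\geq(\sqrt s-\sqrt z)^2\quad(s>0)\hspace{1.5cm}D(s)\leq\frac{2(s-z)^2}{z}\quad(s\geq1)
\]
By Chebyshev's inequality, $P(D\leq D_0)\geq\frac34$, where $D_0\triangleq2(|z-s^*|+2\delta s^*)^2/z$. The probability measure proportional to $e^{-MD}P$ is a product measure, under which $s$ has mean $\Lambda_z\triangleq\Lambda(M\Psi(z))$. By Jensen's inequality,
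\begin{equation}\label{eq:jensen}
(\sqrt{\Lambda_z}-\sqrt z)^2\leq D(\Lambda_z)\leq D_0+\frac{\E_P[(D-D_0)^+e^{-M(D-D_0)}]}{\E_P[e^{-M(D-D_0)}]}\leq D_0+\frac1M
\end{equation}
In particular $\Lambda_z\leq16z$, since $D_0\leq8z$.

For $v\geq0$, let $Y(v)\triangleq\sum_k\ell_k(t(\mu)+U_k+v)$. Then $Y(v)=\Lambda_z$ where $\Psi(z)=\Psi(s^*)+(W+v)/M$. As $x\Psi'(x)>1$, the number $\log(z/s^*)$ lies between $0$ and $(W+v)/M$. Hence $z\geq s^*/2$ on $\Omega$, where Equation~(\ref{eq:jensen}) gives
\begin{equation}\label{eq:Y}
Y(v)\leq CKe^{2v/N}\hspace{1.5cm}|Y(0)-s^*|\leq CK\Big(\delta+\frac{|W|}{M}+(KN)^{-1/2}\Big)
\end{equation}
Choose a constant $u_0$ such that each event $\Omega\cap\{U_k\geq Nu_0\}$ has probability at least $\frac14$. Integrating the first bound over $\Omega$ gives $\sum_k\ell_k(t(\mu)+Nu_0+v)\leq CKe^{2v/N}$. By monotonicity of $\ell_k$, the weights $w_k\triangleq\sum_{j\geq0}e^{3-3j}\ell_k(t(\mu)+Nj)$ have the required properties.

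By Equation~(\ref{eq:growth}) and Minkowski's inequality, $\|Y(0)\|\leq CK$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ thus contributes at most $CK\err$ to $\E|Y(0)-s^*|$. So does $\Omega$, by Equation~(\ref{eq:Y}). This proves Equation~(\ref{eq:mean}).
\end{proof}

\subsection{The case $m/N\to\infty$}
A prior which outweighs the sample responds almost linearly to the statistics $T_k$. It is then misled by the concavity of $\Psi$.

\begin{lemma}\label{lem:large}
Under~(\ref{eq:standing}), the ratio $m/N$ is bounded.
\end{lemma}
\begin{proof}
Assume $m/N\to\infty$. For $a\leq\mu_1<\mu_2\leq b$, we have $(t(\mu_2)-t(\mu_1))/N\to\infty$. Hence Lemma~\ref{lem:tilt}, applied to constant vectors, gives
\[
\mu_1+o(1)=\E_{\mu_1}[\bar\ell(t(\mu_1)+U)]\leq\bar\ell(t(\mu_2))+o(1)
\hspace{1cm}
\mu_2+o(1)=\E_{\mu_2}[\bar\ell(t(\mu_2)+U)]\geq(1-o(1))\,\bar\ell(t(\mu_1))
\]
Therefore $\bar\ell(t(\mu))\to\mu$ for every $\mu\in(a,b)$.

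Let $\mu'\triangleq\frac{a+b}2$. By strict concavity, there is a $\mu\in(a,\mu')$ such that $\kappa\triangleq\Psi(\mu)-\frac12(\Psi(a)+\Psi(b))>0$. The numbers $\Delta_k\triangleq\ell_k(t(\mu'))-\ell_k(t(\mu))$ are nonnegative, and their average tends to $\mu'-\mu$. Consider two independent samples, each with its posterior draw. For the first, all the parameters equal $\mu$. For the second, whose variables are primed, the parameter is $a$ at the $\lfloor K/2\rfloor$ indices with the largest $\Delta_k$, $b$ at the $\lfloor K/2\rfloor$ indices with the smallest, and $\mu'$ at the remaining index, if any. Let
\[
\Sigma_0\triangleq\frac1{KN}\sum_k\Delta_k(T_k'-T_k)
\]
By Chebyshev's sum inequality and $\E V'\geq\E V$, we have $\E\Sigma_0\leq-\kappa(\mu'-\mu)+o(1)$. Since $\|\Sigma_0\|\leq C$, it follows that
\begin{equation}\label{eq:negative}
\Prob(\Sigma_0\leq-c)\geq c
\end{equation}

Since $\err\to0$, both $\tau/M-\Psi(K\mu)$ and $\tau'/M-\Psi(K\mu')$ tend to $0$ in probability. Hence the total variation distance between the two posterior laws~(\ref{eq:tau}) tends to $1$ in probability. Consequently, with probability tending to $1$, the density of the second with respect to the first is below $1$ at $\tau$ and above $1$ at $\tau'$. In that case,
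\[
\Sigma\triangleq\frac1{KN}\sum_k\int_{T_k}^{T_k'}\big(\ell_k(u+\tau')-\ell_k(u+\tau)\big)\dd u>0
\]
To contradict Equation~(\ref{eq:negative}), it suffices to show that $\Sigma-\Sigma_0\to0$ in probability.

Fix a small $\epsilon>0$. With probability tending to $1$, we have $|V'-V|\leq CN$ and $t(\mu-\epsilon)\leq\tau-V\leq t(\mu+\epsilon)$, and likewise with primes. Work on this event, and let $u$ lie between $T_k$ and $T_k'$, so that $u+V$ lies between $U_k$ and $U_k'+V-V'$. Then
\[
|\ell_k(u+\tau)-\ell_k(t(\mu))|\leq\ell_k(t(\mu+2\epsilon))-\ell_k(t(\mu-2\epsilon))
\]
unless $(|U_k|+|U_k'|)/N$ exceeds a threshold which tends to infinity. In that case, by Equation~(\ref{eq:growth}) at $\mu+\epsilon$, the left-hand side is at most $Cw_k\exp(3\max(U_k,U_k',0)/N)$. The same bounds hold with $\tau',\mu'$. Multiply them by $|T_k'-T_k|/N\leq C+(|U_k|+|U_k'|)/N$, average over $k$ and integrate. On the event considered, $|\Sigma-\Sigma_0|$ has integral at most $C\epsilon+o(1)$, and $\epsilon$ is arbitrary.
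\end{proof}

\subsection{The case $m=O(N)$}
The problem now reduces to a single category. Let $\mu\triangleq\frac{a+b}2$ and $I\triangleq[\mu,b]$.

\begin{lemma}\label{lem:single}
Under~(\ref{eq:standing}), there are an index $k$ and numbers $|\alpha|\leq C$ and $c\leq\beta\leq C$ such that $\ell(u)\triangleq\ell_k(t(\mu)+u)$ satisfies
\[
\ell(Nu)\leq Ce^{3u^+}\quad(u\in\mathbb{R})\hspace{1.5cm}|\E_x[\ell(U)]-\alpha-\beta x|\leq C\err\quad(x\in I)
\]
\end{lemma}
\begin{proof}
Let $d\triangleq b-\mu$ and define
\[
f_k(z)\triangleq\E_{\mu+z}[\ell_k(t(\mu)+U)]-\E_\mu[\ell_k(t(\mu)+U)]\hspace{1.5cm}\beta_k\triangleq\frac{f_k(d)}d\hspace{1.5cm}\bar\beta\triangleq\frac1K\sum_k\beta_k
\]
For distinct indices $i,j,k$, let $e_{ijk}$ be the maximum of $|f_i(z_1)+f_j(z_2)+f_k(z_3)|$ over the $z\in[-d,d]^3$ of sum $0$. Given a family of disjoint triples, split it according to the sign of this expression at its maximiser. Within each part, the maximisers can be applied simultaneously without changing the precision. By Equation~(\ref{eq:mean}), the sum of the $e_{ijk}$ over the family is thus at most $CK\err$. Averaging over all families of $\lfloor K/3\rfloor$ disjoint triples, the mean of the $e_{ijk}$ is at most $C\err$.

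We now use a local form of the stability argument of Hyers~\cite{hyers}. Setting $z_1$ or $z_2$ to $0$ gives $|f_i-f_j|\leq2e_{ijk}$. Hence
\[
|f_i(z)+f_i(z')-f_i(z+z')|\leq4e_{ijk}\qquad\text{whenever }z,z',z+z'\in[0,d]
\]
Let $F_i$ be the maximum of $|f_i(z)-\beta_iz|$ on $[0,d]$. Taking $z'=z$ bounds this function by $F_i/2+2e_{ijk}$ on $[0,d/2]$. Taking $z'=d-z$ then bounds it by $F_i/2+6e_{ijk}$ on $[d/2,d]$. Hence $F_i\leq12e_{ijk}$. The averages over $i$ of $F_i$ and of $|\beta_i-\bar\beta|$ are therefore $O(\err)$, and that of $w_i$ is bounded. By Markov's inequality, one index satisfies all three bounds. It has the required properties provided that $\bar\beta\geq c$.

We have $\bar\beta\geq0$, as the laws $p_x$ increase stochastically with $x$. Assume $\bar\beta\to0$, with $N$ either constant or tending to infinity. The functions $\bar\ell(t(\mu)+Nu)$ are nondecreasing and bounded by $Ce^{3u^+}$. By Helly's theorem, we may assume that they converge to a function $g$.
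\begin{itemize}
\item If $N$ is constant, then $\E_b[g(U/N)]=\E_\mu[g(U/N)]$. The stochastic order is strict, hence $g$ is constant on $\mathbb{R}$.
\item If $N\to\infty$, then $U/N$ concentrates at $\Psi(x)$ under $p_x$, hence $g$ is constant on $(\Psi(\mu),\Psi(b))$.
\end{itemize}
Let $\gamma>0$ be small. By Lemma~\ref{lem:large}, $(t(\mu+\gamma)-t(\mu))/N$ lies between $-C/N$ and $C\gamma$. In both cases, $\E_{\mu+\gamma}[\bar\ell(t(\mu+\gamma)+U)]$ thus tends to the constant value of $g$. But it tends to $\mu+\gamma$ by Equation~(\ref{eq:mean}), and this cannot hold for two values of $\gamma$.
\end{proof}

Call a sequence \emph{moderate} if its modulus is at most $e^{CN}$ for some $C$, and \emph{negligible} if its modulus is eventually at most $e^{-CN}$ for every $C$. For functions, these terms are meant uniformly on compact sets. By the two-constants theorem, moderate holomorphic functions on a domain which are negligible on a real interval are negligible on the whole domain. The next lemma proves the first bound of Theorem~\ref{thm:lower}.

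\begin{lemma}\label{lem:floor}
The error $\err$ is not negligible.
\end{lemma}
\begin{proof}
Assume it is, and take $k,\ell,\alpha,\beta$ from Lemma~\ref{lem:single}. Let $L(u)\triangleq L_k(t(\mu)+u)/L_k(t(\mu))$, so that $L'/L=\ell$. Since $|L(Nu)|\leq L(N\Re u)$, the bound on $\ell$ shows that $L(Nu)$ is moderate on $\mathbb{C}$. Define
\[
\phi\triangleq(\ell-\alpha)h+\beta h'\hspace{1.5cm}q(u)\triangleq(L\phi)(Nu)=(L'h-\alpha Lh+\beta Lh')(Nu)
\]
By Lemma~\ref{lem:h} and Cauchy's estimates, $q$ is entire and moderate. We show that it is negligible, by integrating $\phi$ against an approximation of $q$ itself.

Since $h'\leq0$ and $\int e^{zu}h'(u)\dd u=-z\Gamma(z)^N$, the integral $\int e^{xu}|\phi(u)|\dd u$ is moderate for $x>0$. Hence $\int e^{zu}\phi(u)\dd u$ is holomorphic and moderate on $\Re z>0$. At $x\in I$, it equals $\Gamma(x)^N(\E_x[\ell(U)]-\alpha-\beta x)$, so it is negligible on $I$, hence on the half-plane. Let $f(u)\triangleq e^{Nu}\phi(Nu)$. Then $\int|f|$ is moderate, and $\int f(u)e^{iN\xi u}\dd u$ is negligible for bounded real $\xi$.

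Fix an integer $J\geq1$, and let $P$ be the Taylor polynomial of $q$ at $0$ of degree $JN$. Cauchy's estimates on $|u|=2$ give, with $C$ independent of $J$,
\begin{equation}\label{eq:taylor}
|q-P|\leq e^{CN}2^{-JN}\quad\text{on }[-1,1]\hspace{1.5cm}|P(u)|\leq e^{CN}\max(1,|u|)^{JN}\quad\text{on }\mathbb{C}
\end{equation}
Let $g(u)\triangleq P(u)e^{-JNu^2}$, and write $g(u)=\int\hat g(\xi)e^{iN\xi u}\dd\xi$. Shifting the Fourier integral to $\Im u=\pm1$ gives $|\hat g(\xi)|\leq e^{C_JN-N|\xi|}$. Splitting the integral over $\xi$ at an arbitrarily large constant shows that $\int fg$ is negligible.

For real $|u|\geq1$, we have $|u|e^{-u^2}\leq\frac12$, hence $|g(u)|\leq e^{CN}2^{-JN}$. Together with Equation~(\ref{eq:taylor}), this gives, eventually,
\[
\int_{-1}^1f(u)q(u)e^{-JNu^2}\dd u\leq e^{CN}2^{-JN}
\]
On $[-1,1]$, we have $fq=e^{Nu}q^2/L(Nu)\geq e^{-CN}q^2$. Hence
\[
\int_{-1/2}^{1/2}q^2\leq e^{CN}\big(e^{1/4}/2\big)^{JN}
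\]
with $C$ still independent of $J$. As $e^{1/4}<2$ and $J$ is arbitrary, the moderate entire function $\int_0^uq^2$ is negligible on $[-\frac12,\frac12]$, hence on $\mathbb{C}$. By Cauchy's estimates, so is $q$.

The entire function $(Lh)(Nu)$ is moderate, and at least $e^{-CN}$ at $u=0$ by Lemma~\ref{lem:h}. We use the minimum modulus theorem~\cite[Lecture~11]{levin}: if $F$ is holomorphic on $|u|\leq4eR$ and $F(0)=1$, then $\log|F|\geq-A\log\max_{|u|\leq4eR}|F|$ on some circle $|u|=R'$ with $R\leq R'\leq2R$, where $A$ is an absolute constant. It provides a circle of radius between $R_0$ and $2R_0$ on which $|(Lh)(Nu)|\geq e^{-CN}$. Let $n_L,n_h$ be the numbers of zeros of $L(Nu),h(Nu)$ inside it. By the argument principle,
\[
n_L+\beta n_h=\frac N{2\pi i}\oint\frac{q(u)}{(Lh)(Nu)}\dd u\to0
\]
But $n_L\geq0$, $\beta\geq c$, and $n_h\geq1$ by Lemma~\ref{lem:h}.
\end{proof}

\subsection{The case of the $\boojum$ prior}
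The next lemma proves the second bound of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:boojum}
No sequence of $\boojum$ priors satisfies~(\ref{eq:standing}).
\end{lemma}
\begin{proof}
If $N$ were bounded, $\err$ would be negligible, so we may assume $N\to\infty$. Let $g_M(v)$ be the mean of the density proportional to $\exp M(vx-\log\Gamma(x))$ on $(0,\infty)$. It increases with $v$, and Laplace's method gives, locally uniformly,
\[
g_M=X+\frac{X''}{2MX'}+o(1/M)
\]
The function of Lemma~\ref{lem:single} is $\ell(Nu)=g_M(\theta u+v)$, where $\theta\triangleq N/M\in[c,2]$ and $v\triangleq(t(\mu)-r_k)/M$. The number $v$ is bounded above, since $\ell(0)\leq C$. It is bounded below, since otherwise $\E_x[\ell(U)]$ would tend to $0$ on $I$, against $\beta\geq c$. Expand $\ell$ around the mean of $U$. The event $|U/N-\Psi(x)|>1$ has exponentially small probability, and its contribution is controlled by the growth bound. We get, uniformly on $I$,
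\begin{equation}\label{eq:expansion}
\E_x[\ell(U)]=\Big(X+\frac{\theta^2\Psi'(x)}{2N}X''+\frac\theta{2N}\frac{X''}{X'}\Big)(\theta\Psi(x)+v)+o(1/N)
\end{equation}
Any limit point of $(\alpha,\beta,\theta,v)$ therefore satisfies $\Psi(\alpha+\beta x)=\theta\Psi(x)+v$ on $I$, hence on $\mathbb{C}$. Comparing the poles gives $\alpha=0$ and $\beta=1$, hence $\theta=1$ and $v=0$. Thus $\epsilon\triangleq|\theta-1|+|v|+1/N\to0$, and Equation~(\ref{eq:expansion}) becomes
\[
\E_x[\ell(U)]=x+(\theta-1)\frac{\Psi(x)}{\Psi'(x)}+\frac v{\Psi'(x)}-\frac1N\frac{\Psi''(x)}{\Psi'(x)^2}+o(\epsilon)
\]
By Lemma~\ref{lem:single}, the left-hand side is within $o(\epsilon)$ of an affine function. Hence $\Psi/\Psi'$, $1/\Psi'$ and $\Psi''/\Psi'^2$ are linearly dependent modulo affine functions:
\[
A_1\Psi+A_2+A_3\frac{\Psi''}{\Psi'}=(A_4+A_5x)\Psi'\hspace{1cm}\text{with}\hspace{1cm}(A_1,A_2,A_3)\neq0
\]
The double poles of $\Psi'$ at $0$ and $-1$ force $A_4=A_5=0$. Letting $x\to\infty$ gives $A_1=A_2=0$, hence $A_3=0$, a contradiction.
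\end{proof}

\section{Construction of a prior reaching the floor}
\begin{theorem}\label{thm:upper}
Let $S\triangleq[a/2,2b]$. For each $N\geq C$, there is a positive continuous function $\pi_N$ on $S$ such that, for all $K\geq C$, the proper factorised prior with $m=0$ and $\nu_k(\mathrm{d}x)=\pi_N(x)\dd x$ satisfies
\[
\err\leq C\big((KN)^{-1/2}+e^{-cN}\big)
\]
\end{theorem}
The ideal choice would be $L_k=1/h$, which is not the Laplace transform of a positive measure. We therefore invert it only locally, along a short contour through the saddle point, as in the analytic stationary phase method~\cite{sjostrand}. Choose $\eta>0$ so small that Lemma~\ref{lem:h}(ii) holds on a neighbourhood of the rectangle $\Psi(S)+i[-\eta,\eta]$, and that
\begin{equation}\label{eq:descent}
\Re(\Phi(v)-xv)\leq-\log\Gamma(x)-cy^2\hspace{1cm}\text{for }v=\Psi(x)+iy,\quad x\in S,\quad|y|\leq\eta
\end{equation}
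This is possible because $\Phi'(\Psi(x))=x$ and $\Phi''(\Psi(x))=1/\Psi'(x)>0$.

\begin{definition}
For $x\in S$, let $\gamma_x$ be the segment from $\Psi(x)-i\eta$ to $\Psi(x)+i\eta$, and
\[
\lambda(x)\triangleq\frac N{2\pi i}\int_{\gamma_x}\frac{e^{-Nxv}}{h(Nv)}\dd v\hspace{2cm}\pi_N(x)\triangleq\frac{\Gamma(x)^N\lambda(x)}N
\]
\end{definition}
By symmetry, $\lambda$ is real. By Lemma~\ref{lem:h}(ii), Equation~(\ref{eq:descent}) and Laplace's method, $\pi_N\to\Psi'$ uniformly on $S$. Hence $\pi_N$ is positive for large $N$. Its limit is Hartigan's prior~\cite{hartigan} for the shape of a Gamma distribution. Let $L(u)\triangleq\int_Se^{ux}\lambda(x)\dd x$. All the $\ell_k$ are now equal to $\ell\triangleq L'/L$, which takes its values in $S$.

\begin{lemma}\label{lem:bias}
Uniformly in $x\in[a,b]$, we have $\E_x[\ell(U)]=x+O(e^{-cN})$.
\end{lemma}
\begin{proof}
Let $H\triangleq\Psi([2a/3,3b/2])$ and fix $u\in H$. For $x\in S$ other than $X(u)$, define
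\[
F(x)\triangleq\frac{h(Nu)}{2\pi i}\int_{\gamma_x}\frac{e^{Nx(u-v)}}{(u-v)h(Nv)}\dd v
\]
By Lemma~\ref{lem:h}(ii) and Equation~(\ref{eq:descent}), at the point $v=\Psi(x)+iy$ of $\gamma_x$,
\[
\Big|\frac{h(Nu)e^{Nx(u-v)}}{h(Nv)}\Big|\leq C\exp\big(-N(\Phi(u)-xu+\log\Gamma(x))-cNy^2\big)\leq C\exp\big(-cN((x-X(u))^2+y^2)\big)
\]
Hence $F=O(e^{-cN})$ at both ends of $S$. The terms of $F'$ due to the moving ends of $\gamma_x$ are also $O(e^{-cN})$, so that
\[
F'(x)=h(Nu)e^{Nxu}\lambda(x)+O(e^{-cN})
\]
When $x$ increases through $X(u)$, the segment $\gamma_x$ crosses the pole $v=u$, and $F$ jumps by $-1$ by the residue theorem. Integrating $F'$ over $S$, we get
\[
(Lh)(Nu)=1+O(e^{-cN})\hspace{1cm}\text{uniformly in }u\in H
\]
For complex $|\zeta|\leq1$, we have $|L(Nu+\zeta)|\leq e^{2b}L(Nu)$ and, by Lemma~\ref{lem:h}(ii), $|h(Nu+\zeta)|\leq Ch(Nu)$. Hence $(Lh)''$ is bounded on the interval $NH$. Taylor's formula with step $e^{-cN/2}$ then gives $(Lh)'=O(e^{-cN/2})$ there. Thus, with a smaller $c$, we have $\ell+h'/h=O(e^{-cN})$ on $NH$.

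Now let $x\in[a,b]$. Since $p_x'=(x+h'/h)p_x$,
\[
\int_{NH}(\ell-x)p_x=\int_{NH}\Big(\ell+\frac{h'}h\Big)p_x-\int_{NH}p_x'
\]
The first term is $O(e^{-cN})$. So is the second, because $p_x$ is exponentially small at the ends of $NH$, by Lemma~\ref{lem:h}(ii). Finally, $\ell$ is bounded, and $U$ falls outside $NH$ with probability $O(e^{-cN})$ by Chernoff's bound.
\end{proof}

\begin{lemma}\label{lem:variance}
There is a constant $\vartheta<1$ such that, for large $N$, we have $\ell'\leq\vartheta\ell/N$ on $\mathbb{R}$.
\end{lemma}
\begin{proof}
The numbers $\ell(u)$ and $\ell'(u)$ are the mean and variance of the density proportional to $\pi_N(x)\Gamma(x)^{-N}e^{ux}$ on $S$. Replacing $\pi_N$ by $\Psi'$ changes each by a factor $1+o(1)$, uniformly in $u$. The new density is $e^{-\varphi}$ with $\varphi''=(1+o(1))N\Psi'$. By the Brascamp--Lieb inequality~\cite{brascamp}, its variance is at most the expectation of $1/\varphi''$. The result follows, since $\max_S1/(x\Psi'(x))<1$.
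\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon\triangleq(KN)^{-1/2}+e^{-cN}$. We show that $(s,\tau)$ and $(s^*,V)$ approximately solve the same two equations. By Lemma~\ref{lem:variance}, $\ell'\leq C/N$ and $\Lambda'\leq CK/N$. The conditional variances of $s$ given $\tau$ and of $\tau$ given $x$ yield
\[
\|s-\Lambda(\tau)\|\leq CK\epsilon\hspace{2cm}\|\tau/N-\Psi(s)\|\leq C\epsilon
\]
On the other hand, $\Lambda(V)=\sum_k\ell(U_k)$ is a sum of independent terms. Their variances are at most $C/N$, and their means are given by Lemma~\ref{lem:bias}. As $V\sim p_{s^*}$, we get
\[
\|s^*-\Lambda(V)\|\leq CK\epsilon\hspace{2cm}\|V/N-\Psi(s^*)\|\leq C\epsilon
\]
Let $\rho(v)\triangleq v/N-\Psi(\Lambda(v))$. The quantities $s,s^*,\Lambda$ are at least $aK/2$, a range on which $\Psi'\leq C/K$. Hence $\|\rho(\tau)\|$ and $\|\rho(V)\|$ are at most $C\epsilon$. For large $K$ and all data, Lemma~\ref{lem:variance} gives
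\[
N\rho'\geq1-\vartheta\Lambda\Psi'(\Lambda)\geq1-\vartheta\Big(1+\frac2{aK}\Big)\geq c
\]
Hence $\|\tau-V\|\leq CN\epsilon$ and $\|\Lambda(\tau)-\Lambda(V)\|\leq CK\epsilon$. By the triangle inequality, $\|s-s^*\|\leq CK\epsilon$.
\end{proof}

The two theorems fix the order of the exponent in the error floor, but not its constant. The prior $\pi_N$ is tuned to $N$ and to $[a,b]$. Theorem~\ref{thm:lower} does not cover hierarchical priors, which are in general not factorised.

\section{Numerical computation}
The function $\lambda$ is a one-dimensional integral of $1/h$, and $h$ is the one-dimensional integral~(\ref{eq:inversion}). Neither depends on $K$ or on the data, so both can be tabulated once. The posterior density of the precision is proportional to
\[
\Gamma(s)^Ns^{K-1}\int\prod_kf_k(t_k;s)\dd t\hspace{1cm}\text{where}\hspace{1cm}f_k(u;s)\triangleq\lambda(su)e^{T_ksu}
\]
Here $t$ ranges over the simplex and $\lambda$ is null outside $S$. The integrand has the product form required by the convolution scheme of~\cite[Section~4]{andreoli}.

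The table need not be exact. Suppose that $\pi_N$ is known up to a factor between $1-\epsilon$ and $1+\epsilon$, with $\epsilon$ below a small constant. Then $\ell$ and $\ell'$ change by factors $1+O(\epsilon)$. Hence Lemma~\ref{lem:variance} still holds, and the bounds of Lemma~\ref{lem:bias} and Theorem~\ref{thm:upper} increase by $O(\epsilon)$. It therefore suffices to compute $O(\log KN)$ digits of the prior.

\end{document}
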